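# Covariance Collapse in Alpha-divergence Minimisation: a Sharp Threshold for Weighted Gaussian Moment Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we ask how many samples the monotonic $\alpha$-divergence algorithm of Daudel, Douc and Roueff needs once its integrals are estimated by Importance Sampling. We consider a Gaussian density in dimension $d$ whose covariance matrix is updated from $M$ of its own samples, with a constant learning rate $\gamma$. For every $c<c_\star\approx0.858$ and all large $d$, we prove that $M\le c\gamma d^{3/2}$ forces the smallest eigenvalue to vanish exponentially fast, almost surely. The $\alpha$-divergence then tends to its largest possible value. This holds for every target, every initialisation and every choice of non-negative normalised weights. The constant is optimal in this class: for fixed $\gamma$, $c>c_\star$ and large $d$, we construct weights that keep the covariance matrix and its inverse tight with $M\ge c\gamma d^{3/2}$ samples. Finally, for well-conditioned log-concave targets and a warm start, the original algorithm with $\gamma=1$ and $\alpha=1-d^{-1/2}$ avoids collapse over polynomial time horizons, with high probability, using $O(d^{3/2}\log d)$ samples per step.

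## 1 Introduction

Variational Inference replaces an intractable posterior density by its best approximation in a simpler family. When the approximation should cover the mass of the posterior, a common criterion is the $\alpha$-divergence with $\alpha\in[0,1)$. Daudel, Douc and Roueff (2023) designed updates that decrease this divergence at every step. For Gaussian densities and their mixtures, the updates match moments, and they remain monotonic for the covariance matrix at any learning rate $\gamma\in(0,1]$.

However, the guarantee concerns exact integrals. An implementation draws $M$ points from the current approximation and computes their weighted moments. Importance weights are known to degenerate in high dimension, and the usual remedies act on the weights: one moves $\alpha$ towards $1$, or one clips or tempers them. A covariance matrix can be estimated accurately from $M\gg d$ points with comparable weights. It is therefore natural to hope that good weights preserve some form of the guarantee at nearly linear sample sizes.

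We show that no weights do so at a fixed learning rate. The number of samples needed to avoid a singular limit is $c_\star\gamma d^{3/2}$ to first order, for an explicit constant $c_\star$. Below it, the divergence tends to its supremum even if the algorithm starts at the target. The remainder of the paper proceeds as follows.

- In Section 2, we define the class of sampled updates and the constant $c_\star$.
- In Section 3, we prove the lower bound (Theorem 1), for large $d$ and constant $\gamma$ and $M$. Corollary 1 draws the consequence for the $\alpha$-divergence. It also covers mixtures in which each component is updated from its own samples.
- In Section 4, we construct weights that stabilise the covariance matrix above the threshold, for fixed $\gamma$ and large $d$ (Theorem 2).
- Section 5 compares these results with earlier work and credits the ideas used in the proofs.
- In Section 6, we return to the original weights. For well-conditioned log-concave targets, a warm start and a suitable choice of $(\alpha,\gamma)$, they attain the exponent $3/2$ up to a logarithm over polynomial time horizons (Theorem 3).

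## 2 Notation and Problem Statement

Let $p$ be a probability density on $\mathbb R^d$, with $d\ge2$. For a density $q$, set
$$
D_\alpha(q\|p)=\frac{1-\int q^\alpha p^{1-\alpha}}{\alpha(1-\alpha)}\quad(0<\alpha<1),\qquad D_0(q\|p)=\int p\log\frac pq .
$$
Given $q_n=\mathcal N(m_n,\Sigma_n)$, the update of Daudel et al. (2023, Example 1) is
$$
\begin{aligned}
m_{n+1}&=(1-\gamma)m_n+\gamma\widehat m_n,\\
\Sigma_{n+1}&=(1-\gamma)\Sigma_n+\gamma\widehat\Sigma_n+\gamma(1-\gamma)(\widehat m_n-m_n)(\widehat m_n-m_n)^T .
\end{aligned}\tag{1}
$$
It does not increase $D_\alpha(q_n\|p)$ when $\widehat m_n$ and $\widehat\Sigma_n$ are the mean and covariance matrix of the density proportional to $q_n^\alpha p^{1-\alpha}$. The sampled version draws $Y_{1,n},\dots,Y_{M,n}$ from $q_n$ and uses
$$
\widehat m_n=\sum_{k=1}^Mw_{k,n}Y_{k,n},\qquad
\widehat\Sigma_n=\sum_{k=1}^Mw_{k,n}(Y_{k,n}-\widehat m_n)(Y_{k,n}-\widehat m_n)^T. \tag{2}
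$$
With one mixture component, their Algorithm 3 corresponds to the normalised weights
$$
w_{k,n}\propto\big(p(Y_{k,n})/q_n(Y_{k,n})\big)^{1-\alpha}. \tag{3}
$$
We allow arbitrary weights.

**(A1)** The sequence $(m_n,\Sigma_n)_{n\ge1}$ is adapted to a filtration $(\mathcal F_n)$, its first term is deterministic, and every $\Sigma_n$ is positive definite. Given $\mathcal F_n$, the points $Y_{1,n},\dots,Y_{M,n}$ are independent with law $\mathcal N(m_n,\Sigma_n)$. The points and weights are $\mathcal F_{n+1}$-measurable, $w_{k,n}\ge0$ and $\sum_kw_{k,n}=1$. The matrix $\Sigma_{n+1}$ is given by (1) and (2).

The weights may thus depend on the whole sample, on the past and on complete knowledge of $p$. The mean may be updated in any way. Positive definiteness is automatic for $\gamma<1$; if it fails for $\gamma=1$, collapse has occurred in finite time.

Write $\Sigma_n=L_nL_n^T$ with $L_n$ $\mathcal F_n$-measurable, and set $Z_{k,n}=L_n^{-1}(Y_{k,n}-m_n)$. These vectors are i.i.d. standard Gaussian and independent of $\mathcal F_n$. Expanding (1) gives $\Sigma_{n+1}=L_nW_nL_n^T$ where, dropping the index $n$,
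$$
W=(1-\gamma)I+\gamma\sum_kw_kZ_kZ_k^T-\gamma^2\bar Z\bar Z^T,\qquad\bar Z=\sum_kw_kZ_k . \tag{4}
$$

**The constant.** Let $G$ be standard normal with distribution function $\Phi$, and let $\mu_j(u)=\mathbb E(G+u)_+^j$. Integration by parts gives $\mu_2(u)=u\mu_1(u)+\Phi(u)$. The function $\mu_2(u)-2u\mu_1(u)$ is positive at $0$ and has derivative $-2u\Phi(u)$, so it has a unique positive zero. From now on, $u\approx0.840$ denotes this zero and $\mu_j=\mu_j(u)$. Thus
$$
\mu_2=2u\mu_1=2\Phi(u),\qquad\text{and we set}\qquad c_\star=\frac{\sqrt{2/3}}{\mu_1}=\sqrt{\frac23}\,\frac{u}{\Phi(u)}\approx0.858 . \tag{5}
$$

**Conventions and tools.** We write $|\cdot|$ for the Euclidean and Frobenius norms, $\|\cdot\|_{\rm op}$ for the operator norm, and $\|A\|_r=(\mathbb E|A|^r)^{1/r}$. Asymptotic notation refers to $d\to\infty$, and constants hidden in $\lesssim$ may depend on $r$. We use two classical inequalities, valid for $r\ge2$ with constants independent of the dimension.

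- *Hypercontractivity* (Janson, 1997). A polynomial $P$ of degree at most four in a Gaussian vector satisfies $\|P\|_r\lesssim\|P\|_2$.
- *Marcinkiewicz–Zygmund.* Centred i.i.d. vectors of a Euclidean space satisfy $\|A_1+\dots+A_K\|_r\lesssim\sqrt K\|A_1\|_r$.

We also need the following form of the matrix Freedman inequality, derived in Appendix A.

**Lemma 1.** *Let $(A_l)$ be a finite martingale difference sequence of matrices with at most $d$ rows and $d$ columns, and let $\mathbb E_l$ denote expectation given the past before step $l$. Let $v,\tau>0$, $r\ge1$ and $\delta\in(0,1)$. Assume that, almost surely,*
$$
\Big\|\sum_l\mathbb E_lA_lA_l^T\Big\|_{\rm op}\le v,\qquad\Big\|\sum_l\mathbb E_lA_l^TA_l\Big\|_{\rm op}\le v,\qquad\sum_l\mathbb E_l\|A_l\|_{\rm op}^r\le\delta\tau^r .
$$
*Then, with probability at least $1-2\delta$,*
$$
\Big\|\sum_lA_l\Big\|_{\rm op}\le\sqrt{2v\log(2d/\delta)}+3\tau\log(2d/\delta).
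$$

## 3 A Lower Bound Valid for All Weights

We look for a function of $\Sigma_n$ that decreases on average whatever the weights. For a positive definite matrix $W$, let $s_i(W)$ be the square of the $i$-th diagonal entry of its lower triangular Cholesky factor. This is the variance of the $i$-th coordinate of $\mathcal N(0,W)$ given the previous ones, so
$$
s_i(W)=\min\{v^TWv:\ v_i=1,\ v_j=0\text{ for }j>i\}\in[\lambda_{\min}(W),\lambda_{\max}(W)]. \tag{6}
$$
Set $h_i=i/d$, $H=\operatorname{diag}(h_1,\dots,h_d)$ and
$$
V(W)=\sum_{i=1}^dh_i\log s_i(W).
$$
If $L$ is the Cholesky factor of $\Sigma$, the Cholesky factor of $LWL^T$ is $L$ times that of $W$. Hence
$$
V(LWL^T)=V(\Sigma)+V(W). \tag{7}
$$

For $z\in\mathbb R^d$, let $\xi(z)=\sum_ih_i(z_i^2-1)$, and let $N(z)$ be the matrix with entries $z_iz_j\mathbf 1_{\{j<i\}}$. We write $\langle X,X'\rangle_H=\operatorname{tr}(X^THX')$ and denote the associated norm by $|X|_H$. The next lemma removes the weights from the problem.

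**Lemma 2.** *Let $W$ be a positive definite matrix of the form (4). For every strictly lower triangular matrix $X$,*
$$
V(W)\le|X|_H^2+\gamma\max_{k\le M}\Big\{\xi(Z_k)-2\langle X,N(Z_k)\rangle_H+|H^{1/2}XZ_k|^2-|X|_H^2\Big\}. \tag{8}
$$

*Proof.* The $i$-th row of $I-X$ is admissible in (6). Using $\log s\le s-1$ and then discarding the last term of (4), we get
$$
\begin{aligned}
V(W)&\le\operatorname{tr}\big(H(I-X)W(I-X)^T\big)-\operatorname{tr}H\\
&\le(1-\gamma)|X|_H^2+\gamma\sum_kw_k\big(|H^{1/2}(Z_k-XZ_k)|^2-\operatorname{tr}H\big).
\end{aligned}
$$
Expand the square, note that $z^THXz=\langle X,N(z)\rangle_H$, and bound the weighted average by the maximum. ∎

We now choose $X$, as a function of the sample, so as to push all $M$ terms in the maximum below a common negative level.

**Proposition 1.** *Fix $c\in(0,c_\star)$. Let $\gamma\in(0,1]$ and $1\le M\le c\gamma d^{3/2}$, and let $Z_1,\dots,Z_M$ be independent standard Gaussian vectors. There is a function $\Xi$ of these vectors such that $V(W)\le\Xi$ for all weights that make $W$ positive definite. Moreover, uniformly in $\gamma$ and $M$,*
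$$
\mathbb E\,\Xi\le-\big(\Phi(u)(c_\star-c)-o(1)\big)\gamma\sqrt d,\qquad\|\Xi\|_2\lesssim\gamma\sqrt d .
$$

*Proof.* Write $\xi_k=\xi(Z_k)$ and $N_k=N(Z_k)$, and set
$$
\sigma^2=\operatorname{Var}\xi_k=2\sum_ih_i^2\sim\frac{2d}3,\qquad\nu=\mathbb E|N_k|_H^2=\sum_ih_i(i-1)\sim\frac{d^2}3 .
$$
We apply Lemma 2 with
$$
X=\sum_{k=1}^Mb_kN_k,\qquad b_k=\frac{(\xi_k+u\sigma)_+}{2\nu}.
$$
Write the $k$-th term of the maximum in (8) as $\xi_k-2\nu b_k+R_k$. Since $\xi_k-2\nu b_k\le-u\sigma$, we may take
$$
\Xi=|X|_H^2-\gamma u\sigma+\gamma\max_k|R_k| . \tag{9}
$$

(a) *Size of $X$.* Hypercontractivity gives $\|b_k\|_r\lesssim d^{-3/2}$ for every $r$. As $|N_k|\le|Z_k|^2$, it follows that $\|b_kN_k\|_r\lesssim d^{-1/2}$. Changing the sign of a coordinate of $Z_k$ leaves $b_k$ unchanged, so $\mathbb E[b_kN_k]=0$. Set $X_{-k}=X-b_kN_k$. The Marcinkiewicz–Zygmund inequality yields
$$
\|X\|_r+\|X_{-k}\|_r\lesssim\sqrt{M/d}\le d^{1/4}. \tag{10}
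$$

By the same sign symmetry, $\mathbb E[b_k^2N_kN_k^T]$ and $\mathbb E[b_k^2N_k^TN_k]$ are diagonal, with entries $O(d^{-2})$. For any fixed $B$, Lemma 1 therefore applies to $X_{-k}$ with $v=O(d^{-1/2})$, $\tau=d^{-2/5}$, $\delta=d^{-B}$ and a large enough moment. It gives $\mathbb P(\|X_{-k}\|_{\rm op}>1)=O(d^{-B})$. On that event we bound the operator norm by the Frobenius norm and use (10) and the Cauchy–Schwarz inequality. For every $r$, this gives
$$
\mathbb E\|X_{-k}\|_{\rm op}^r\lesssim1. \tag{11}
$$

(b) *The remainders.* We have
$$
R_k=-2b_k\big(|N_k|_H^2-\nu\big)-2\langle X_{-k},N_k\rangle_H+\big(|H^{1/2}X_{-k}Z_k|^2-|X_{-k}|_H^2\big)+R_k',
$$
where $R'_k$ is the change in the third term when $X_{-k}$ is replaced by $X$. We bound the four terms in $L^r$.

The gradient of the quartic polynomial $|N(z)|_H^2$ has norm at most $2|z|^3$. The Gaussian Poincaré inequality and hypercontractivity give
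$$
\big\||N_k|_H^2-\nu\big\|_r\lesssim d^{3/2}, \tag{12}
$$
so the first term is $O(1)$.

The matrix $X_{-k}$ is independent of $Z_k$. Given $X_{-k}$, the second and third terms are centred quadratic forms in $Z_k$. Their conditional standard deviations are at most $2|X_{-k}|$ and
$$
\sqrt2\,|X_{-k}^THX_{-k}|\le\sqrt2\,\|X_{-k}\|_{\rm op}|X_{-k}|,
$$
respectively. By conditional hypercontractivity, (10) and (11), both terms are $O(d^{1/4})$.

For the last term,
$$
|R_k'|\le2b_k|Z_k|^3|X_{-k}Z_k|+b_k^2|Z_k|^6+2b_k|Z_k|^2|X_{-k}|+b_k^2|Z_k|^4 .
$$
All moments of $b_k|Z_k|^3$ are bounded, and $\|X_{-k}Z_k\|_r\lesssim\|X_{-k}\|_r$ by conditional hypercontractivity. This term is thus $O(d^{1/4})$ too. Taking $r=12$, we conclude that
$$
\big\|\max_k|R_k|\big\|_2\le M^{1/12}\max_k\|R_k\|_{12}\lesssim d^{3/8}. \tag{13}
$$

(c) *The main terms.* The variable $\xi_1/\sigma$ converges in law to $G$ and has bounded moments of every order. By independence, centring and (12),
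$$
\mathbb E|X|_H^2=M\,\mathbb E\big[b_1^2|N_1|_H^2\big]=M\,\frac{\sigma^2(\mu_2+o(1))}{4\nu}=\frac Md\big(\Phi(u)+o(1)\big).
$$
By (5), $u\sigma=(c_\star\Phi(u)+o(1))\sqrt d$. Inserting these two estimates and (13) into (9) proves the bound on $\mathbb E\,\Xi$. The bound on $\|\Xi\|_2$ follows from (10), (13) and $M/d\le\gamma\sqrt d$. ∎

Our first main result follows.

**Theorem 1.** *For every $c\in(0,c_\star)$, there exist $d_0$ and $C$ with the following property. Assume (A1) with $d\ge d_0$, $\gamma\in(0,1]$ and $M\le c\gamma d^{3/2}$. Then, for each $n\ge1$, the inequality*
$$
\lambda_{\min}(\Sigma_{n+1})\le\lambda_{\max}(\Sigma_1)\exp\Big(-(c_\star-c)\frac{\gamma n}{\sqrt d}\Big) \tag{14}
$$
*holds with probability at least $1-C/n$. Almost surely, it holds for all large $n$.*

*Proof.* Take for $L_n$ the Cholesky factor of $\Sigma_n$, and let $\Xi_n$ be the variable of Proposition 1 evaluated at $(Z_{k,n})_{k\le M}$. The $\Xi_n$ are i.i.d. By (6) and (7),
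$$
\log\lambda_{\min}(\Sigma_{n+1})\le\frac{V(\Sigma_{n+1})}{\operatorname{tr}H}\le\log\lambda_{\max}(\Sigma_1)+\sum_{j=1}^n\frac{2\,\Xi_j}{d+1}.
$$
Each summand has mean at most $-(2\Phi(u)(c_\star-c)-o(1))\gamma/\sqrt d$ and standard deviation $O(\gamma/\sqrt d)$. Since $2\Phi(u)>1$, Chebyshev's inequality gives the first claim and the strong law of large numbers gives the second. ∎

**Corollary 1 (Convergence to the worst value).** *Let $c$, $d$, $\gamma$ and $M$ be as in Theorem 1. Let $q_n=\sum_{j=1}^J\lambda_{j,n}\mathcal N(m_{j,n},\Sigma_{j,n})$, where $J\ge1$, the mixture weights are arbitrary, and each component satisfies (A1). Then, almost surely, for every density $p$,*
$$
D_\alpha(q_n\|p)\to\frac1{\alpha(1-\alpha)}\quad\text{for all }\alpha\in(0,1),\qquad D_0(q_n\|p)\to\infty .
$$

*Proof.* For each $j$, take the slab centred at $m_{j,n}$, of half-width $\lambda_{\min}(\Sigma_{j,n})^{1/4}$, orthogonal to an eigenvector for the smallest eigenvalue. Let $S_n$ be the union of these $J$ slabs. By Theorem 1 and Chebyshev's inequality, $\int_{S_n^c}q_n\to0$. The intersection of $S_n$ with any fixed ball has vanishing volume, so $\int_{S_n}p\to0$. Hölder's inequality then gives
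$$
\int q_n^\alpha p^{1-\alpha}\le\Big(\int_{S_n}p\Big)^{1-\alpha}+\Big(\int_{S_n^c}q_n\Big)^{\alpha}\to0 .
$$
For $\alpha=0$, the data processing inequality gives $D_0(q_n\|p)\ge-\big(\int_{S_n^c}p\big)\log\int_{S_n^c}q_n-\log2\to\infty$. ∎

Three comments are in order.

- **Algorithms covered.** Corollary 1 applies to Algorithm 3 of Daudel et al. (2023) with $J=1$. For any $J$, it applies to the versions that use their per-component or reparameterised samplers (their Section 7 and Remark 2). It remains true if $\alpha$ is adapted or the weights are transformed. It does not cover $J\ge2$ components that share one sample drawn from a mixture.
- **Other covariance updates.** The proof uses (4) only through $W\preceq(1-\gamma)I+\gamma\sum_kw_kZ_kZ_k^T$. Theorem 1 therefore also holds for the smoothed cross-entropy update $\Sigma_{n+1}=(1-\gamma)\Sigma_n+\gamma\widehat\Sigma_n$, and for its variant in which the sample is centred at $m_n$.
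- **Origin of the exponent.** Informally, $|Z_k|^2$ fluctuates by about $\sqrt d$, so balanced weights can raise the average variance by a relative amount of order $\gamma/\sqrt d$. Each step also creates spurious correlations of size $\gamma/\sqrt M$. These lower the $i$-th conditional variance by about $\gamma^2i/M$. The two effects balance when $M\asymp\gamma d^{3/2}$.

## 4 Optimality of the Constant

Fix $\gamma\in(0,1]$ and $c>c_\star$, and assume that $M\ge c\gamma d^{3/2}$. We first construct weights that give each $\log s_i(W)$ a mean of prescribed sign. We then use them to push every eigenvalue of $\Sigma_n$ towards $1$.

### 4.1 Choice of the Weights

Choose $\omega\in(0,1/4]$ such that $c_\star(1+\sqrt3\,\omega)<c$. For $t\in\{-1,1\}^d$, set
$$
a_i=\frac id-\omega t_i,\qquad\sigma_t=\sqrt2\,|a|,\qquad K=\Big\lfloor\frac{\gamma d\sigma_t}{\mu_1}\Big\rfloor .
$$
By the triangle inequality, $\sigma_t\asymp\sqrt d$ and $\sigma_t\le\sqrt{2d/3}\,(1+\sqrt3\,\omega+o(1))$. Hence $K\asymp d^{3/2}$, and $K\le M$ for large $d$ by (5). Only the first $K$ points receive weight. Let
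$$
f(z)\propto\Big(u+\sigma_t^{-1}\sum_ia_i(z_i^2-1)\Big)_+,
$$
normalised so that $\mathbb Ef(Z_1)=1$, and define
$$
F=\frac1K\sum_{k\le K}f(Z_k),\qquad y=\frac1K\sum_{k\le K}f(Z_k)Z_k,\qquad S=\frac1K\sum_{k\le K}f(Z_k)(Z_kZ_k^T-I).
$$
On the event
$$
\mathcal A=\{F\ge1/2,\ |y|^2\le d^{-1/5},\ \|S\|_{\rm op}\le d^{-1/5}\},
$$
we set $w_k=f(Z_k)/(KF)$ for $k\le K$. On its complement, we set $w_k=1/K$ for $k\le K$. Denote the resulting matrix (4) by $W^{(t)}$.

**Proposition 2.** *For large $d$, the matrix $W^{(t)}$ is almost surely positive definite and $\mathbb E\exp\|\log W^{(t)}\|_{\rm op}<\infty$. Moreover, uniformly in $t$ and $i$,*
$$
\mathbb E\log s_i(W^{(t)})=\frac{2\gamma u}{\sigma_t}\big(-\omega t_i+o(1)\big).
$$

The proof is given in Appendix B.

### 4.2 Stability of the Covariance Matrix

For $x\in\mathbb R^d$, write $e^x=\operatorname{diag}(e^{x_1},\dots,e^{x_d})$. Far from the identity, the numbers $s_i(W)$ govern the motion of the eigenvalues in the following sense.

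**Lemma 3.** *Let $W$ be positive definite. For $x_1\ge\dots\ge x_d$, let $x'_1\ge\dots\ge x'_d$ be the logarithms of the eigenvalues of $e^{x/2}We^{x/2}$. Then $|x'-x|\le\sqrt d\,\|\log W\|_{\rm op}$. If $|x|\to\infty$ and $x/|x|\to v$, then*
$$
|x'|-|x|\to\sum_iv_i\log s_i(W).
$$

*Proof.* The first claim follows from the min-max principle, because
$$
\lambda_{\min}(W)e^x\preceq e^{x/2}We^{x/2}\preceq\lambda_{\max}(W)e^x .
$$
Since $x'-x$ is bounded, summation by parts with $v_{d+1}=0$ gives
$$
|x'|-|x|=\langle v,x'-x\rangle+o(1)=\sum_{k=1}^d(v_k-v_{k+1})\sum_{i\le k}(x_i'-x_i)+o(1).
$$
Consider $k$ with $v_k\ne v_{k+1}$, so that either $k=d$ or $x_k-x_{k+1}\to\infty$. The matrix of $k\times k$ minors of $e^{x/2}We^{x/2}$ has largest eigenvalue $e^{x_1'+\dots+x_k'}$. Divide this matrix by $e^{x_1+\dots+x_k}$. Its entry for the leading principal minor becomes $\prod_{i\le k}s_i(W)$, and all other entries tend to zero. Hence $\sum_{i\le k}(x'_i-x_i)\to\sum_{i\le k}\log s_i(W)$. A second summation by parts finishes the proof. ∎

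**Theorem 2.** *Fix $\gamma\in(0,1]$ and $c>c_\star$. For all large $d$ and all $M\ge c\gamma d^{3/2}$, there exist $\theta>0$ and a weighting rule satisfying (A1) such that, for every initialisation,*
$$
\sup_{n\ge1}\mathbb E\big[\lambda_{\max}(\Sigma_n)^\theta+\lambda_{\min}(\Sigma_n)^{-\theta}\big]<\infty .
$$
*In particular, $(\Sigma_n)$ and $(\Sigma_n^{-1})$ are tight, and $\mathbb P(\lambda_{\min}(\Sigma_n)\to0)=0$.*

*Proof.* By Proposition 2, for each large $d$ there is $\eta>0$ such that $t_i\,\mathbb E\log s_i(W^{(t)})\le-\eta$ for all $t$ and $i$. Fix such a $d$.

At time $n$, choose measurably a decomposition $\Sigma_n=O_ne^{x_n}O_n^T$, with $O_n$ orthogonal and the coordinates of $x_n$ non-increasing. Take $L_n=O_ne^{x_n/2}$. Use the weights of Section 4.1 with $t_i=1$ if $x_{n,i}\ge0$ and $t_i=-1$ otherwise. Given $\mathcal F_n$, the vector $x_{n+1}$ then has the law of $x'$ in Lemma 3, with $x=x_n$ and $W=W^{(t)}$.

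Any sequence with $|x|\to\infty$ has a subsequence along which $t$ is constant and $x/|x|$ tends to a unit vector $v$. Necessarily $v_i=t_i|v_i|$. Along this subsequence, Lemma 3 and dominated convergence give
$$
\mathbb E\big[|x'|-|x|\big]\to\sum_i|v_i|\,t_i\,\mathbb E\log s_i(W^{(t)})\le-\eta .
$$
Consequently, there is $R$ such that this expectation is at most $-\eta/2$ whenever $|x|\ge R$.

The increments are dominated by $\sqrt d\,\|\log W^{(t)}\|_{\rm op}$, which has an exponential moment, and $t$ ranges over a finite set. For small $\theta>0$, a second-order expansion thus gives $\mathbb Ee^{\theta(|x'|-|x|)}\le1-\theta\eta/4$ for $|x|\ge R$. The same expectation is bounded for $|x|<R$. For some finite $C$, we obtain
$$
\mathbb Ee^{\theta|x_{n+1}|}\le(1-\theta\eta/4)\,\mathbb Ee^{\theta|x_n|}+C,
$$
so $\sup_n\mathbb Ee^{\theta|x_n|}<\infty$. The last assertions follow from Markov's inequality and Fatou's lemma. ∎

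These weights do not use $p$ and do not control the mean. Their role is to show that $c_\star$ cannot be increased in Theorem 1.

## 5 Related Work

### 5.1 Moment Matching for $\alpha$-divergences

The updates of Daudel et al. (2023) extend the M-PMC algorithm of Cappé et al. (2008). For exponential families, Bertholom et al. (2024) give conditions under which the exact iteration converges geometrically to a local minimiser. They observe that the bias of the sampled version hinders its study, and they analyse an unbiased alternative. Guilmeau et al. (2022) interpret the update as a Bregman gradient step and obtain stochastic guarantees that depend on the step sizes and sample sizes. Theorem 1 supplies a necessary condition on these two parameters, and it applies directly to the biased algorithm.

### 5.2 Weight Degeneracy

Known limitations of Importance Sampling concern a given proposal and target, and come from large likelihood ratios (Bengtsson et al., 2008; Chatterjee and Diaconis, 2018). Geffner and Domke (2021) find a related difficulty for $\alpha$-divergence gradients. Transformed weights were proposed as a remedy by Koblents and Míguez (2015), and specifically against singular covariance estimates by El-Laham et al. (2018).

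The closest threshold result we know is that of Beh et al. (2025). In a spiked Gaussian model, they show that one Importance Sampling estimate of a covariance matrix is accurate when $M/d$ is much larger than the largest likelihood ratio, and inaccurate when it is much smaller. The obstruction in Theorem 1 has a different source. It comes from iterating the update, and it persists for bounded weights in the range $d\ll M\ll\gamma d^{3/2}$, where a single step is accurate.

### 5.3 Repeated Gaussian Fitting

With uniform weights and $\gamma=1$, the update fits a Gaussian to its own sample. This is known to collapse for every fixed $M$ (Alemohammad et al., 2024; Shumailov et al., 2024). The Lyapunov exponents of the underlying matrix products were computed by Newman (1986), using triangular decompositions as in (7). The same need to limit the covariance learning rate is familiar in evolution strategies (Akimoto and Hansen, 2020). To our knowledge, the sample size at which the best possible weights can prevent collapse had not been determined.

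| Setting | Weights | Conclusion |
|---|---|---|
| One step (Beh et al., 2025) | Likelihood ratios | Accuracy is governed by $M/d$ and the largest ratio |
| Repeated fitting, $\gamma=1$ | Uniform | Collapse for every fixed $M$ |
| Repeated updates (Theorems 1 and 2) | Arbitrary, adaptive | Threshold $(c_\star+o(1))\gamma d^{3/2}$ for fixed $\gamma$ |

*Table 1: Comparison with the closest earlier results.*

### 5.4 Origin of the Tools

Lemma 2 is a triangular version of the duality behind D-optimal design (Kiefer and Wolfowitz, 1960). Building $X$ from one correction per sample point follows the identity-perturbation method for ellipsoid fitting (Kane and Diakonikolas, 2023; Potechin et al., 2023). Lemma 3 is the classical formula for Busemann functions on positive definite matrices (Bridson and Haefliger, 1999, Chapter II.10), and the drift argument after it is that of Hajek (1982). The number $u$ is also the constant in the optimal stopping problem of Shepp (1969).

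## 6 The Original Weights: a Closer Look

Theorem 2 leaves open whether the weights (3) come anywhere near the lower bound. They do when $\alpha$ is tuned to the dimension, under the following assumption.

**(B1)** The target is $p\propto e^{-U}$, where $U$ is twice continuously differentiable, $I\preceq\nabla^2U\preceq\kappa I$, and $\min U=U(0)=0$. Moreover, $|m_1|\le\sqrt d$ and $\kappa^{-1}I\preceq\Sigma_1\preceq I$.

The algorithm is affine equivariant, so it is enough that (B1) holds in some affine coordinates.

**Theorem 3.** *For all $\kappa,B\ge1$, there exist $C_0$ and $d_0$ with the following property. Assume (B1) with $d\ge d_0$, and run (1)–(3) with*
$$
\gamma=1,\qquad\alpha=1-d^{-1/2},\qquad M\ge C_0d^{3/2}\log d .
$$
*Then, with probability at least $1-d^{-B}$,*
$$
\frac1{2\kappa}I\preceq\Sigma_n\preceq2I\quad\text{and}\quad|m_n|\le12\kappa^2\sqrt d\qquad\text{for all }n\le d^B .
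$$

The proof is given in Appendix C. For comparison, take the same setting with $M\le cd^{3/2}$ and $c<c_\star$. By (14), after only $d$ steps the smallest eigenvalue is at most $e^{-(c_\star-c)\sqrt d}$, with probability $1-O(1/d)$. The sample size that the original algorithm needs in this setting is therefore determined up to a logarithmic factor.

## 7 Conclusion

The monotonicity of exact Gaussian moment matching cannot be carried over to small samples by improving the weights. In large dimension, with constant $\gamma$ and $M\le c\gamma d^{3/2}$ for some $c<c_\star$, every weighting rule drives the $\alpha$-divergence to its supremum. For fixed $\gamma$, the constant $c_\star$ is the exact threshold for covariance collapse over all rules. The original weights attain the exponent in the setting of Theorem 3. Below the threshold, a remedy must leave the class (A1), for instance by decreasing the learning rate, recycling samples or regularising the covariance matrix.

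Several questions remain. Our dimension $d_0$ is not explicit. We do not know whether the logarithm and the finite horizon can be removed from Theorem 3. Finally, when several components share one sample, each can learn from points drawn by the others, and the threshold may then depend on the number of components.

## Appendix A. Proof of Lemma 1

We use the following result of Tropp (2011, Corollary 1.3). Consider a martingale of $d_1\times d_2$ matrices, started at zero. Suppose that its increments have operator norm at most $R$ and that both its predictable quadratic variations have operator norm at most $v$. Then its operator norm exceeds $s$ with probability at most
$$
(d_1+d_2)\exp\Big(-\frac{s^2/2}{v+Rs/3}\Big).
$$

Set $A_l'=A_l\mathbf 1_{\{\|A_l\|_{\rm op}\le\tau\}}$. By Markov's inequality, $A'_l=A_l$ for all $l$ with probability at least $1-\delta$. Since $\mathbb E_lA_l=0$,
$$
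\sum_l\|\mathbb E_lA_l'\|_{\rm op}\le\tau^{1-r}\sum_l\mathbb E_l\|A_l\|_{\rm op}^r\le\tau .
$$
The increments $A_l'-\mathbb E_lA_l'$ have operator norm at most $2\tau$, and their quadratic variations are dominated by those of the $A_l$. Apply Tropp's inequality with $s=\sqrt{2v\Lambda}+\frac43\tau\Lambda$, where $\Lambda=\log(2d/\delta)\ge1$. The failure probability is at most $\delta$, and adding $\tau$ to $s$ gives the claim. ∎

## Appendix B. Proof of Proposition 2

All estimates below are uniform in $t$ and in the indices. We write $W=W^{(t)}$.

(a) *Moments.* Let $z$ be a standard Gaussian vector and $\zeta=\sigma_t^{-1}\sum_la_l(z_l^2-1)$. We have $|a_l|\le2$ and $\sigma_t\asymp\sqrt d$. Along any sequence of choices of $t$ and $i\ne j$, the triple $(z_i,z_j,\zeta)$ thus converges in law to three independent standard normal variables, with bounded moments of every order.

By sign symmetry, $\mathbb Ey=0$ and $\mathbb ES$ is diagonal. Gaussian integration by parts and (5) give
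$$
\mathbb ES_{ii}=\frac{2a_i}{\sigma_t}\,\frac{\mathbb E[z_i^2\mathbf 1_{\{\zeta>-u\}}]}{\mathbb E(\zeta+u)_+}=\frac{2u}{\sigma_t}\big(a_i+o(1)\big). \tag{15}
$$
For $j\ne i$, the definition of $K$ and (5) give
$$
\mathbb ES_{ij}^2=\frac{\mathbb E[f(z)^2z_i^2z_j^2]}{K}=\frac{\mu_2/\mu_1^2+o(1)}K=\frac{2u+o(1)}{\gamma d\sigma_t}. \tag{16}
$$

By the Marcinkiewicz–Zygmund inequality, the variables $F-1$, $y_i$ and $S_{ij}-\mathbb ES_{ij}$ are $O(d^{-3/4})$ in every $L^r$, for all $i$ and $j$. In particular, $|y|^2$ is $O(d^{-1/2})$ in every $L^r$. The summands of $S-\mathbb ES$ are $O(d^{-1/2})$ in every $L^r$, and Hölder's inequality gives $\|\mathbb E[f(z)^2(zz^T-I)^2]\|_{\rm op}\lesssim d$. Lemma 1 thus applies to $S-\mathbb ES$ with $v=O(d^{-1/2})$ and $\tau=d^{-2/5}$. Together with (15) and Markov's inequality, this shows that $\mathbb P(\mathcal A^c)=O(d^{-B})$ for every $B$.

(b) *On $\mathcal A$.* Here $\Delta=W-I=\gamma S/F-\gamma^2yy^T/F^2$, so $\|\Delta\|_{\rm op}\le6d^{-1/5}$. Writing $s_i(W)$ as a Schur complement, we obtain
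$$
\log s_i(W)=\Delta_{ii}-(1+o(1))\sum_{j<i}\Delta_{ij}^2+O(\Delta_{ii}^2),
$$
with deterministic bounds on the $o(1)$ and on the implied constant. By (a), $\|(\Delta_{ij}-\gamma S_{ij})\mathbf 1_{\mathcal A}\|_2\lesssim d^{-5/4}$ for all $i,j$. Hence
$$
\mathbb E[\Delta_{ii}\mathbf 1_{\mathcal A}]=\gamma\,\mathbb ES_{ii}+O(d^{-5/4}),\qquad\mathbb E[\Delta_{ii}^2\mathbf 1_{\mathcal A}]=O(d^{-1}),
$$
and $\mathbb E[\Delta_{ij}^2\mathbf 1_{\mathcal A}]=\gamma^2\,\mathbb ES_{ij}^2+O(d^{-2})$ for $j\ne i$. With (15) and (16), this yields
$$
\mathbb E\big[\log s_i(W)\,\mathbf 1_{\mathcal A}\big]=\frac{2\gamma u}{\sigma_t}\Big(a_i-\frac id+o(1)\Big)=\frac{2\gamma u}{\sigma_t}\big(-\omega t_i+o(1)\big).
$$

(c) *On $\mathcal A^c$.* Let $W^\circ$ be the matrix (4) with uniform weights on $Z_1,\dots,Z_K$. Let $\widehat C$ be the empirical covariance matrix of these points, with divisor $K$. Then
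$$
\gamma\widehat C\preceq W^\circ\preceq I+\frac1K\sum_{k\le K}Z_kZ_k^T .
$$
By Bartlett's decomposition, $Ks_i(\widehat C)$ is $\chi^2$ with $K-i$ degrees of freedom. Since $K\asymp d^{3/2}$, (6) gives $\|\log s_i(W^\circ)\|_2=O(1)$. The contribution of $\mathcal A^c$ to $\mathbb E\log s_i(W)$ is therefore $o(d^{-1/2})$, by the Cauchy–Schwarz inequality.

Finally, $\|\log W\|_{\rm op}$ is bounded on $\mathcal A$, and
$$
\exp\|\log W^\circ\|_{\rm op}\le\operatorname{tr}W^\circ+\gamma^{-1}\operatorname{tr}\widehat C^{-1}.
$$
The right-hand side is integrable, because the inverse Wishart matrix $\widehat C^{-1}$ has a finite mean when $K\ge d+3$. ∎

## Appendix C. Proof of Theorem 3

Set $\varepsilon=1-\alpha=d^{-1/2}$, $\ell=1/(2\kappa)$, $\eta=\ell/(6\kappa)$ and
$$
\mathcal K=\{(m,\Sigma):\ U(m)\le61\kappa^4d,\ \ \ell I\preceq\Sigma\preceq2I\}.
$$
The initial point belongs to $\mathcal K$. Since $|m|^2\le2U(m)$, it suffices to show that the iterates stay in $\mathcal K$. Constants below may depend on $\kappa$, but not on $C_0$.

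### C.1 The Exact Step

Fix $(m,\Sigma)\in\mathcal K$ and $q=\mathcal N(m,\Sigma)$. Let $\pi\propto q^\alpha p^\varepsilon$, with mean $\tilde m$ and covariance matrix $\tilde\Sigma$. For a density $e^{-\psi}$ with $0\prec P\preceq\nabla^2\psi\preceq Q$, the Cramér–Rao inequality and that of Brascamp and Lieb (1976) place the covariance matrix between $Q^{-1}$ and $P^{-1}$. Therefore
$$
(\alpha\Sigma^{-1}+\varepsilon\kappa I)^{-1}\preceq\tilde\Sigma\preceq(\alpha\Sigma^{-1}+\varepsilon I)^{-1}.
$$
For $s\in[\ell,2]$, we have $(\alpha/s+\varepsilon)^{-1}\le\alpha s+\varepsilon$. We also have
$$
(\alpha/s+\varepsilon\kappa)^{-1}=s+\varepsilon s(1-\kappa s)+O(\varepsilon^2),\qquad s(1-\kappa s)=\frac\ell2-\kappa(s-\ell)^2\ge\frac\ell2-2\kappa(s-\ell).
$$
Apply these scalar bounds to the eigenvalues of $\Sigma$. Since $2\kappa\eta=\ell/3$, we get for large $d$
$$
\tilde\Sigma-I\preceq(1-\varepsilon)(\Sigma-I),\qquad\tilde\Sigma-(\ell+\eta)I\succeq(1-2\kappa\varepsilon)\big(\Sigma-(\ell+\eta)I\big). \tag{17}
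$$

We next claim that
$$
|m'-\tilde m|\le1\quad\Longrightarrow\quad U(m')\le61\kappa^4d . \tag{18}
$$
Put $\Gamma=|\nabla U(\tilde m)|$, so that $U(m')\le U(\tilde m)+\Gamma+\kappa/2$. If $\Gamma\le10\kappa^2\sqrt d$, the claim follows from $U(\tilde m)\le\Gamma^2/2$.

Suppose instead that $\Gamma>10\kappa^2\sqrt d$. The identity $\int\nabla\pi=0$ reads $\tilde m=m-(\varepsilon/\alpha)\Sigma g$, where $g=\int\pi\nabla U$. Moreover, $|g-\nabla U(\tilde m)|\le\kappa(\operatorname{tr}\tilde\Sigma)^{1/2}\le\kappa\sqrt{2d}$. By convexity,
$$
U(\tilde m)-U(m)\le\langle\nabla U(\tilde m),\tilde m-m\rangle\le-\frac\varepsilon\alpha\,\Gamma\big(\ell\Gamma-2\kappa\sqrt{2d}\big)\le-2\Gamma .
$$
Hence $U(m')\le U(m)$, which proves (18).

### C.2 The Sampling Error

Let $\rho=\pi/q$. For a standard Gaussian vector $Z$, we have $\rho(m+\Sigma^{1/2}Z)=e^{\chi(Z)}/\mathbb Ee^{\chi(Z)}$, where
$$
\chi(z)=\varepsilon|z|^2/2-\varepsilon U(m+\Sigma^{1/2}z),\qquad|\nabla\chi(z)|\lesssim1+\varepsilon|z| .
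$$
The Maurey–Pisier inequality (Pisier, 1986) implies that $\mathbb Ee^{\psi(Z)-\mathbb E\psi(Z)}\le\mathbb Ee^{2|\nabla\psi(Z)|^2}$ for every continuously differentiable $\psi$ with $\psi(Z)$ integrable. Apply it to $\psi=r\chi$, and use $\mathbb Ee^{\chi}\ge e^{\mathbb E\chi}$ and $\varepsilon^2=1/d$. For each fixed $r$ and large $d$, this gives $\|\rho(Y)\|_r\lesssim1$ when $Y\sim q$, uniformly over $\mathcal K$. The Cauchy–Schwarz inequality in each direction then gives $|\tilde m-m|\le\sqrt2\|\rho(Y)\|_2\lesssim1$.

Under $q$, the three variables
$$
A(Y)=\rho(Y)\big((Y-\tilde m)(Y-\tilde m)^T-\tilde\Sigma\big),\qquad e(Y)=\rho(Y)(Y-\tilde m),\qquad\rho(Y)-1
$$
are centred. Let $X$ be any of them, viewed as a matrix. Hölder's inequality gives
$$
\|X\|_r\lesssim d,\qquad\|\mathbb EXX^T\|_{\rm op}+\|\mathbb EX^TX\|_{\rm op}\lesssim d . \tag{19}
$$
For the second bound with $X=A(Y)$, we use that $\mathbb E[\rho(Y)^2|Y-\tilde m|^2\langle x,Y-\tilde m\rangle^2]\lesssim d$ for every unit vector $x$.

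Let $\bar A_n$, $\bar e_n$ and $\bar\rho_n$ denote the averages of $A$, $e$ and $\rho$ over the sample at time $n$. The weights (3) are proportional to $\rho$, so the update with $\gamma=1$ is
$$
m_{n+1}=\tilde m_n+\frac{\bar e_n}{\bar\rho_n},\qquad\Sigma_{n+1}=\tilde\Sigma_n+\frac{\bar A_n}{\bar\rho_n}-\frac{\bar e_n\bar e_n^T}{\bar\rho_n^2}. \tag{20}
$$

### C.3 Accumulation of the Errors

Let $T$ be the first time at which $(m_n,\Sigma_n)\notin\mathcal K$. Choose $\theta>0$ with $\theta+6\theta^2\le\eta$. Let $\mathcal E$ be the event that, for all $n\le d^B$,
$$
\mathbf 1_{\{n<T\}}\max\big(\|\bar A_n\|_{\rm op},|\bar e_n|,|\bar\rho_n-1|\big)\le\theta\sqrt\varepsilon, \tag{21}
$$
$$
\Big\|\sum_{j\le n}\beta^{n-j}\bar A_j\mathbf 1_{\{j<T\}}\Big\|_{\rm op}\le\theta\qquad\text{for }\beta\in\{1-\varepsilon,\ 1-2\kappa\varepsilon\}. \tag{22}
$$

For fixed $n$, each of these five sums is a sum of martingale differences when the sample points are revealed one at a time. We apply Lemma 1 with $\delta=d^{-2B-1}$ and $\tau=d^{-2/5}$. By (19), the sum of the conditional $r$-th moments is
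$$
O\big(d^BM(d/M)^r\big)=O\big(d^{B+3/2-r/2}\big).
$$
This is at most $\delta\tau^r$ for a large fixed $r$ and all large $d$. Again by (19), we may take
$$
v\lesssim\frac dM\le\frac{\varepsilon}{C_0\log d}\ \text{ in (21)},\qquad v\lesssim\frac d{M\varepsilon}\le\frac1{C_0\log d}\ \text{ in (22)}.
$$
Also, $\log(2d/\delta)\le(2B+3)\log d$ and $\tau\log d=o(\sqrt\varepsilon)$. Choosing $C_0$ and then $d_0$ large enough, we obtain $\mathbb P(\mathcal E^c)\le10d^B\delta\le d^{-B}$.

Now work on $\mathcal E$, and let $n\le d^B$ satisfy $n<T$. For $j\le n$, (21) gives $\bar\rho_j\ge1/2$, and (20) then gives
$$
\|\Sigma_{j+1}-\tilde\Sigma_j-\bar A_j\|_{\rm op}\le6\theta^2\varepsilon .
$$
Iterate the two inequalities (17), starting from $(\ell+\eta)I\preceq\Sigma_1\preceq I$, and use (22). This yields
$$
\ell I\preceq(\ell+\eta-\theta-6\theta^2)I\preceq\Sigma_{n+1}\preceq(1+\theta+6\theta^2)I\preceq2I .
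$$
Furthermore, $|m_{n+1}-\tilde m_n|\le2\theta\sqrt\varepsilon\le1$, so (18) applies. Thus $n+1<T$. By induction, $T>d^B$ on $\mathcal E$. ∎
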